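# How far can the m out of n bootstrapped median be extrapolated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extrapolation in m is known to reduce the error of the m out of n bootstrapped median to almost $n^{-2/5}$. We find the limit of this method for densities that are positive and analytic near the median, with odd sample sizes. Among all non-random linear combinations of bootstrap distributions, the smallest worst-case error in Kolmogorov distance has exact order $(\log n)^{5/4}/\sqrt n$. Resamples of size of order $(\log n)^5$ are necessary and sufficient to reach it. After symmetrization the two exponents become 3/4 and 3. At a fixed argument, nonlinear extrapolation gains only a power of $\log\log n$.

**Keywords:** m out of n bootstrap, median, Richardson extrapolation, Edgeworth expansion, minimax rate.

## 1 Introduction

The ordinary bootstrap estimates the distribution of the normalized sample median with an error of about $n^{-1/4}$ (Singh 1981, Falk & Reiss 1989). Sakov & Bickel (1998) showed that resamples of a suitably smaller size m reproduce the $m^{-1/2}$ term of the Edgeworth expansion. They remarked that extrapolation in m then brings the error down to almost $n^{-2/5}$.

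Extrapolation of the bootstrap goes back to Bickel & Yahav (1988). It was developed by Bickel, Götze & van Zwet (1997), Bertail & Politis (2001) and Bickel & Sakov (2002), and Politis, Romano & Wolf (2000) studied symmetrization. For recent work on quantiles with a single resample size see Banerjee & Chakrabarty (2025). The schemes that we know of use a fixed number of sizes, and we know of no lower bound that covers all schemes.

The bootstrap, however, supplies a distribution for every $m\le n$. We ask how accurate the best combination of them is, and how large the resamples must be. We answer for a class of densities analytic near the median. Suppose that all odd sizes up to M are allowed, where $C\log n\le M\le n$. The worst-case root mean square Kolmogorov error of the best non-random linear combination is then
$$\frac{(\log n)^{5/4}}{\sqrt n}\,\exp\left\{\Big(\frac{\log^5n}{M}\Big)^{1/4}\right\},\tag{1}$$
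up to constant factors in front and in the exponent. In particular, for every $\delta>0$, resamples of size $O(\log n)$ give an error $O(n^{-1/2+\delta})$. An optimal scheme is polynomial extrapolation from about $\log n$ sizes $M,\ M/3^4,\ M/5^4,\dots$, with M of order $(\log n)^5$.

Rates close to $n^{-1/2}$ are known for methods that smooth the data (Hall, DiCiccio & Romano 1989), and analytic densities can be estimated at a point with error $\sqrt{\log n/n}$ (Golubev & Levit 1996). Our results show that extrapolation comes within a power of $\log n$ of that rate and cannot attain it.

Two ideas come from numerical analysis. Stabilizing high-order extrapolation by clustered nodes, rounded to integers, appears in Low, Kliuchnikov & Wiebe (2019) and Mohammadipour & Li (2025). The exponential cost of extrapolating an analytic function across a gap is studied by Demanet & Townsend (2019).

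### 1.1 A long expansion in the non-bootstrap setting

Let $X_1,\dots,X_n$ be iid from F, with population median θ and sample median $\hat\theta_n$. All sample and resample sizes are odd.

Fix $0<a<A$ and $r>0$. Let $\mathcal F$ be the class of continuous F that have a density f on $(\theta-r,\theta+r)$ which extends analytically to the disc $|z-\theta|<r$, with $|f|\le A$ there and $f(\theta)\ge a$. The letters c and C denote positive constants that depend only on $a,A,r$ and may change from line to line. We write $\|\xi\|_2=(\mathrm E\xi^2)^{1/2}$.

Put $L_m(t)=\mathrm P(\sqrt m(\hat\theta_m-\theta)\le t)$, $h_m=m^{-1/2}$ and $Y(x)=2F(\theta+x)-1$. The beta distribution of uniform order statistics gives
$$L_m(t)=B_m(Y(th_m)),\qquad B_m(y)=\frac12+c_m\int_0^y(1-u^2)^{(m-1)/2}\,du,\tag{2}$$
where $c_1=1/2$, $c_{m+2}/c_m=(m+2)/(m+1)$ and $c_mh_m\to(2\pi)^{-1/2}$. On $[-1,1]$,
$$B_m'(y)\le\frac{C\sqrt m}{(1+\sqrt m|y|)^2},\quad |B_m''|\le Cm,\quad |B_{m+2}'-B_m'|\le\frac C{\sqrt m},\quad |B_{m+2}-B_m|\le\frac Cm.\tag{3}$$
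These bounds follow from $1-y^2\le e^{-y^2}$ and the identity $B'_{m+2}(y)-B'_m(y)=B_m'(y)\{1-(m+2)y^2\}/(m+1)$.

Reiss (1976) expands $L_m$ to any fixed number of terms. We need a number of terms proportional to m.

**Lemma 1:** *There are constants $\rho>0$ and $D_0$ such that the following hold for all $F\in\mathcal F$.*

*(a) Let $T\ge3$ and $|t|\le T$. There is a function $\Lambda_t$, analytic and bounded by 2 on the disc $|h|\le\rho/T$, such that $\Lambda_{-t}(h)=-\Lambda_t(-h)$ and*
$$L_m(t)=\tfrac12+c_mh_m\Lambda_t(h_m)\qquad\text{whenever }h_m\le\rho/T.$$

*(b) For every integer $k\ge1$ and every real t there is a polynomial $q_t$ of degree less than k, with $q_{-t}(h)=1-q_t(-h)$, such that for all $m\ge D_0k$,*
$$|L_m(t)-q_t(h_m)|\le Ce^{-k},\qquad |q_t(h_m)-q_t(0)|\le C\sqrt{k/m}.$$

**Proof:** For complex h and z with $|h|\le\eta$ and $|hz|\le\eta$, define the analytic function
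$$I(h,z)=\int_0^z\exp\Big\{\frac{1-h^2}{2h^2}\log(1-h^2v^2)\Big\}\,dv .$$
It is even in h and odd in z. The exponent equals $-\frac12v^2(1+O(\eta^2))$. We may therefore fix a small absolute η with two properties:

- If z lies within an angle $\pi/8$ of the real axis, the integrand is at most $e^{-|v|^2/4}$ in modulus on the segment $[0,z]$. Hence $|I|\le2$.
- If $z\ge3$ is real, then $|I|\ge\int_0^3e^{-v^2/2}dv-O(\eta^2)\ge1$.

By Cauchy's estimates, $Y(x)/x=2f(\theta)+O(|x|)$ for small complex x. Choose $\rho\le\eta$ so that for $|x|\le\rho$ we have $|Y(x)|\le\eta$, $\mathrm{Re}\,(Y(x)/x)\ge a$ and $|\arg(Y(x)/x)|\le\pi/8$. Substituting $u=h_mv$ in (2) proves (a), with $\Lambda_t(h)=I(h,Y(th)/h)$.

For (b), take $T=(3+2/a)\sqrt k$ and choose $D_0$ so that $m\ge D_0k$ implies $h_m\le\rho/(eT)$. Then
$$\frac1{2c_mh_m}=\int_0^{\sqrt m}\Big(1-\frac{v^2}m\Big)^{(m-1)/2}dv=I(h_m,T)+O(e^{-k}).$$
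So for $|t|\le T$, $L_m(t)$ is within $Ce^{-k}$ of the value at $h_m$ of
$$\frac12+\frac{\Lambda_t(h)}{2I(h,T)}.$$
This function is analytic and bounded by 2 on $|h|\le\rho/T$. By Cauchy's estimates, its Taylor polynomial of degree $k-1$ has the required properties.

For $t>T$ we have $1-L_m(t)\le1-L_m(T)\le Ce^{-a^2T^2/4}\le Ce^{-k}$, and we take $q_t=1$. Likewise we take $q_t=0$ for $t<-T$. ∎

## 2 Extrapolating the bootstrapped median

Let $\hat\theta_m^*$ be the median of m draws with replacement from the empirical distribution $\hat F_n$. Put $Y_n(x)=2\hat F_n(\hat\theta_n+x)-1$. As in (2),
$$L_m^*(t)=\mathrm P^*\big(\sqrt m(\hat\theta_m^*-\hat\theta_n)\le t\big)=B_m(Y_n(th_m)).$$
We treat two versions of the bootstrap distribution together, and index them by ν:

- the plain version, $H_m^*=L_m^*$, with $\nu=4$;
- the symmetrized version, $H_m^*(t)=\frac12\{L_m^*(t)+1-L_m^*((-t)-)\}$, with $\nu=2$.

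Define $H_m$ from $L_m$ in the same way. In both versions the target is $L_n$, and the risk of an estimator $\hat L$ is
$$R(\hat L)=\sup_{F\in\mathcal F}\Big\|\sup_t|\hat L(t)-L_n(t)|\Big\|_2 .$$

Given integers M and $1\le J\le k$, define for $j=1,\dots,k$
$$u_j=\max(2j-1,\ J+j-1),\qquad m_j=\text{the largest odd integer}\le M(J/u_j)^\nu.$$
Fit a polynomial in $m^{-2/\nu}$ through the k bootstrap distributions, and evaluate it at zero. This gives
$$\hat L=\sum_{j=1}^kw_jH^*_{m_j},\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},\qquad x_j=m_j^{-2/\nu}.\tag{4}$$
The main case is $J=1$. Larger values of J trade accuracy for smaller resamples.

**Theorem 1:** *There is an integer D, depending only on $a,A,r$, with the following property. If $k=\lceil\log n\rceil$, $1\le J\le k$, $M\le n$ and $MJ^\nu\ge Dk^{\nu+1}$, then the estimator (4) satisfies*
$$R(\hat L)\le e^{CJ}\,\frac{M^{1/4}}{\sqrt n}.$$

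We first bound the random error of a single bootstrap distribution. Its order appears, up to a logarithm and for fixed t, in Sakov & Bickel (1998).

**Lemma 2:** *There is a constant $r_1>0$ such that for $F\in\mathcal F$ and $3\le m\le n$,*
$$\Big\|\sup_{|t|<r_1\sqrt m}|H_m^*(t)-H_m(t)|\Big\|_2\le C\frac{m^{1/4}}{\sqrt n}.$$
*The same holds for the supremum over all t if $Ce^{-cm}$ is added on the right.*

**Proof:** By reflection it suffices to treat $L_m^*$ and $t\ge0$. Let $N=(n-1)/2$ and $V=F(\hat\theta_n)$. The variable V has mean 1/2 and variance at most $1/(4n)$.

Given $\hat\theta_n$ and the observations below it, the N excesses over $\hat\theta_n$, taken in random order, are iid with distribution function
$$p(x)=\frac{F(\hat\theta_n+x)-V}{1-V}.$$
Therefore
$$Y_n(x)=\frac{1+2N\,G_N(p(x))}n,\qquad x\ge0,\tag{5}$$
where $G_N$ is the empirical distribution function of independent uniform variables $U_1,\dots,U_N$.

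Choose $r_1$ so that $f\ge a/2$ and $|f'|\le C$ within $2r_1$ of θ. The event $|V-\frac12|\le\min(ar_1/2,\frac14)$ fails with probability at most $2e^{-cn}$. On this event $|\hat\theta_n-\theta|\le2|V-\frac12|/a$, and so
$$|p(x)-Y(x)|\le C\,|V-\tfrac12|\,Y(x),\qquad 0\le x\le r_1.\tag{6}$$

Integrating the first bound in (3) gives $|B_m(y')-B_m(y)|\le C|y'-y|/(h_m+y)$ for $y,y'\in[0,1]$. Thus, on the same event and for $0\le t\le r_1\sqrt m$,
$$|L_m^*(t)-L_m(t)|\le C\Big\{\frac{\sqrt m}n+\sup_{0\le u\le1}\frac{|G_N(u)-u|}{h_m+u}+|V-\tfrac12|\Big\}.$$
Apply Doob's inequality to the martingale $(G_N(u)-u)/(1-u)$ on $u\le h_m$, and to the reverse martingale $G_N(u)/u-1$ on $u\ge h_m$. It shows that the supremum over u has second moment at most $C/(nh_m)$. This proves the first claim.

The second claim follows from monotonicity in t, because $1-L_m(r_1\sqrt m)\le1-B_m(ar_1)\le Ce^{-cm}$. ∎

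**Lemma 3:** *Let $1\le J\le k$ and $MJ^\nu\ge Dk^{\nu+1}$ with $D\ge512$. Then the $m_j$ are distinct, $m_j\ge Dk/32$, and*
$$\sum_{j=1}^k|w_j|\,m_j^{1/4}\le e^{CJ}M^{1/4}.$$

**Proof:** Since $u_j<2k$, we have $m_j\ge Dk/16-2\ge Dk/32\ge16k$. The weights in (4) do not change when all nodes are multiplied by one constant. We bound them in three stages.

First take the nodes $o_j^2$, where $o_j=2j-1$, and call the weights $w_j^o$. Differentiating $\cos(\pi z/2)=\prod_{i\ge1}(1-z^2/o_i^2)$ at $z=o_j$ gives
$$|w_j^o|=\frac4{\pi o_j}\prod_{i>k}\Big(1-\frac{o_j^2}{o_i^2}\Big)\le\frac2j\,e^{-j^2/(6k)}.\tag{7}$$

Next replace $o_j^2$ by $u_j^2$. The product of the numerators in $w_j$ grows by a factor of at most $\prod_{i\le J}(2J/i)^2\le(2e)^{2J}$. For the denominators, each ratio $|o_i^2-o_j^2|/|u_i^2-u_j^2|$ is at most 2, because $|u_i-u_j|\ge|i-j|$ and $u_i\ge o_i$. For $i>2J$ the ratio equals 1 if $j\ge J$, and is at most $(1-4J^2/o_i^2)^{-1}$ if $j<J$. The product of the ratios over i is therefore at most $e^{CJ}$.

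Finally, the actual nodes are proportional to $u_j^2(1+\eta_j)$, where $0\le\eta_j\le2/m_j\le1/(8k)$. Rounding thus shrinks the gap $|u_i^2-u_j^2|$ by a fraction of at most
$$\frac{\max(u_i,u_j)}{8k|u_i-u_j|}\le\frac1{8k}\Big(1+\frac{u_j}{|i-j|}\Big)\le\frac14 .$$
In particular the nodes are distinct. Summing over i and using $u_j\le2j+J$, we see that rounding multiplies $|w_j|$ by at most $\exp\{1+J+j(1+\log k)/k\}$.

The quantity $j(1+\log k)/k-j^2/(6k)$ is bounded above by an absolute constant. Hence $|w_j|\le e^{CJ}/j$. Since $m_j^{1/4}\le M^{1/4}(J/j)^{\nu/4}$, the lemma follows. ∎

**Proof of Theorem 1:** Choose $D\ge512$ so large that $m_j\ge D_0k$ and that the terms $e^{-cm_j}$ in Lemma 2 are at most $1/n$. Lemmas 2 and 3 give
$$\Big\|\sup_t\Big|\hat L(t)-\sum_jw_jH_{m_j}(t)\Big|\Big\|_2\le e^{CJ}\frac{M^{1/4}}{\sqrt n}.$$

By Lemma 1(b), $H_{m_j}(t)$ is within $C/n$ of $q_t(h_{m_j})$ when $\nu=4$, and of $\{q_t(h_{m_j})+q_t(-h_{m_j})\}/2$ when $\nu=2$. In either case this is a polynomial in $x_j$ of degree less than k, with constant term $q_t(0)$. The weights reproduce that constant term exactly. Using Lemma 1(b) again with $m=n$,
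$$\sup_t\Big|\sum_jw_jH_{m_j}(t)-L_n(t)\Big|\le\frac Cn\sum_j|w_j|+C\sqrt{\frac kn}.$$
Lemma 3 and the inequality $k^2\le MJ^\nu$ bound the right side as required. ∎

**Comments:**

1. The constants of the class need not be known. Take $J=1$ and let $M/(\log n)^{\nu+1}$ tend to infinity arbitrarily slowly. The error is then $O(M^{1/4}/\sqrt n)$ for every continuous F whose density is positive and analytic at its median.

2. Suppose that each $H^*_{m_j}$ is replaced by its Monte Carlo version based on n resamples. By the Dvoretzky–Kiefer–Wolfowitz inequality this adds at most $C\sum_j|w_j|/\sqrt n$ to the risk, so Theorem 1 still holds. For $J=1$ the total number of draws is $O(nM)$.

## 3 Limits of extrapolation

Let $R_n(M)$ be the infimum of $R\big(\sum_{m\le M}w_mH_m^*\big)$ over all non-random real weights $w_m$, indexed now by the resample size. No restriction is placed on their number, signs, magnitudes or sum.

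For the lower bounds we assume $r\le r_0(a,A)$, where $r_0$ is fixed in Step 1 below. Some such restriction is needed, since $\mathcal F$ is empty for large r.

**Theorem 2:** *Assume $r\le r_0(a,A)$, and put $M_*=(\log n)^{\nu+1}$. For all large n and all M with $D\lceil\log n\rceil\le M\le n$,*
$$c\,\frac{M_*^{1/4}}{\sqrt n}\exp\Big\{c\Big(\frac{M_*}M\Big)^{1/\nu}\Big\}\le R_n(M)\le C\,\frac{M_*^{1/4}}{\sqrt n}\exp\Big\{C\Big(\frac{M_*}M\Big)^{1/\nu}\Big\}.$$

**Proof:** For the upper bound apply Theorem 1, with $k=\lceil\log n\rceil$. If $M\ge Dk^{\nu+1}$, replace M by $Dk^{\nu+1}$ and take $J=1$. Otherwise take $J=\lceil(Dk^{\nu+1}/M)^{1/\nu}\rceil$, which is at most k.

For the lower bound we show that small bias at t of order $\sqrt{\log n}$ forces large variance at t of order one. We may take M odd. Fix weights, let $\hat L=\sum w_mH_m^*$, and write $R=R(\hat L)$. Define
$$K(h)=\sum_{m:\,h_m\ge h}w_mc_m,\qquad \|K\|^2=\int_0^1K(h)^2\,dh.$$
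The function K is constant on $(0,h_M]$. For every absolutely continuous φ with $\varphi(0)=0$,
$$\sum_mw_mc_m\varphi(h_m)=\int_0^1K\varphi'.\tag{8}$$

*Step 1: a family of distributions.* Define $F_0$ by
$$2F_0(x)-1=\operatorname{sgn}(x)\sqrt{1-e^{-x^2}}.$$
Up to scale, this is Pólya's (1949) approximation to the normal distribution. We use it because of the exact identity
$$\frac d{dx}B_m(2F_0(x)-1)=c_me^{-mx^2/2}\omega(x),\qquad\omega(x)=\Big(\frac{x^2}{e^{x^2}-1}\Big)^{1/2}.\tag{9}$$
At $x=th_m$ the exponential factor in (9) is the same for every m. The density $f_0(x)=\frac12e^{-x^2/2}\omega(x)$ is analytic and bounded in $|\mathrm{Im}\,z|\le1$. Its maximum on the real line is $f_0(0)=1/2$.

Let g be analytic in $|\mathrm{Im}\,z|\le1/2$ and real on the real line, with $g(0)=0$. Let $\Gamma\ge1$ bound $|g|$, $|g'|$ and $|g''|$ in this strip. For $\epsilon\ge0$ with $\epsilon\Gamma\to0$, put
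$$F_\epsilon(x)=F_0(x+\epsilon g(x)).$$
For large n this is a distribution function with median zero, and its density is $f_0+o(1)$ uniformly in the strip. Hence $F_\epsilon((a+A)x)$ belongs to $\mathcal F$ for large n, provided that r is at most some $r_0(a,A)>0$. A change of scale only rescales t, so we work with $F_\epsilon$ itself.

Write $L_m^\epsilon$ for $L_m$ under $F_\epsilon$, and let $t>0$. By (9), $L_m^\epsilon(t)-L_m^0(t)=c_m\varphi_\epsilon(h_m)$, where
$$\varphi_\epsilon(h)=\epsilon g(th)\int_0^1\Psi\big(h,\,t+u\epsilon\gamma(h)\big)\,du,$$
with $\Psi(h,v)=e^{-v^2/2}\omega(hv)$ and $\gamma(h)=g(th)/h$. The derivatives of Ψ of order at most two are bounded on $[0,1]\times\mathbb R$. Also $|\gamma|\le t\Gamma$ and $|h\gamma'(h)|\le2t\Gamma$. Differentiation therefore gives, uniformly on $(0,1]$,
$$\varphi_\epsilon'(h)=\epsilon te^{-t^2/2}(\omega g)'(th)+O(\epsilon^2t^2\Gamma^2).\tag{10}$$
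In particular,
$$\frac{L_n^\epsilon(t)-L_n^0(t)}{c_nh_n}=\epsilon te^{-t^2/2}\Big\{g'(0)+O\Big(\frac{t\Gamma}{\sqrt n}\Big)\Big\}+O(\epsilon^2t^2\Gamma^2).\tag{11}$$

*Step 2: the variance.* We show that
$$\|K\|\le C\sqrt n\,R.\tag{12}$$
Work under $F_0$ at $t=1/8$. Condition on $\hat\theta_n$ and the observations below it, on the event $|V-\frac12|\le\frac14$. This event has probability at least 1/2 for large n. On it, $c\le p'\le2$ on $[0,1]$, so $p_m:=p(h_m/8)\le h_m/4$.

By (5), the conditional expectation of $L_m^*(1/8)$ given also $U_1$ is a constant plus $(2/n)c_mb_m1(U_1\le p_m)$. Here
$$b_m=\frac{\mathrm EB_m'(Z_m)}{c_m},\qquad Z_m=\frac1n\Big\{1+2U_0+2\sum_{i=2}^N1(U_i\le p_m)\Big\},$$
and $U_0$ is one more independent uniform variable.

For large n and all $m\le n$ we have $\mathrm EZ_m^2\le(p_m+3/n)^2+2p_m/n\le1/m$. Bernoulli's inequality then gives $\frac12\le b_m\le1$. Moreover $\mathrm E|Z_m-Z_{m+2}|\le Cm^{-3/2}$, so (3) gives $|b_{m+2}-b_m|\le C/m$.

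Define $\tilde K$ like K, with $w_mb_m$ in place of $w_m$. The variable $\sum_m w_mc_mb_m1(U_1\le p_m)$ vanishes with probability at least 3/4. Its variance is thus at least 3/4 of its second moment, and hence at least $c\|\tilde K\|^2$.

The variance of a function of independent variables is at least the sum of the variances of its conditional expectations given each of them. Symmetrization only divides the present conditional variance by 4. Therefore $R^2\ge c\|\tilde K\|^2/n$ for at least one value of the conditioning variables.

Let β be piecewise linear with $\beta(h_m)=1/b_m$, and constant on $(0,h_M]$. Then $|\beta|\le2$, $|\beta'(h)|\le C/h$, and
$$K(h)=\beta(h)\tilde K(h)+\int_h^1\tilde K\beta'.$$
Hardy's inequality states that $h\mapsto\int_h^1|\tilde K(x)|\,dx/x$ has norm at most $2\|\tilde K\|$. Thus $\|K\|\le C\|\tilde K\|$, which proves (12).

*Step 3: the mean.* We show that under $F_\epsilon$, including $\epsilon=0$, and for $t\ge1$,
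$$\Big|\sum_mw_m\{\mathrm EL_m^*(t)-L_m(t)\}\Big|\le Ct\,\|K\|\,n^{-1/12}.\tag{13}$$
Let φ be piecewise linear, with $\varphi(0)=0$ and $\varphi(h_m)=\{\mathrm EL_m^*(t)-L_m(t)\}/c_m$ for $m\le M$.

The density is at most 1 everywhere and is bounded below near zero. Hence $|p(x)-Y(x)|\le C|V-\frac12|$ for all $x\ge0$. Since $B_m'\le c_m$, (5) gives $|\varphi(h_m)|\le C/\sqrt n$.

Next, $\mathrm E\,(1-V)^{-1}=n/N\le3$, so $\mathrm E|Y_n(x)-Y_n(x')|\le3|x-x'|$ for $x,x'\ge0$. By (3), both $\mathrm EL_m^*(t)$ and $L_m(t)$ change by at most $Ct/m$ when m increases by 2. It follows that $|\varphi'|\le Ct$. This bound also holds on $(0,h_M)$, because $|\varphi(h_M)|\le1/c_M$.

The linear pieces whose right endpoint $h_m$ has $m\le n^{1/3}$ contribute at most $Cn^{1/3}n^{-1/2}$ to $\int|\varphi'|$. The other pieces have total length at most $n^{-1/6}$. Hence $\int\varphi'^2\le Ct^2n^{-1/6}$, and (8) gives (13).

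*Step 4: a test function.* Let $S(z)=(\sin\sqrt z/\sqrt z)^4$. This function is entire, $|S(z)|\le e^{4\sqrt{|z|}}$, and
$$|S(z)|+(1+z)|S'(z)|\le C(1+z)^{-3/2},\qquad z\ge0.\tag{14}$$
Put $\sigma=4/\nu$. For the rest of this proof let
$$k=\frac{\log n}{2000},\quad \kappa=k^{\nu/2},\quad t=\sqrt k,\quad x_0=th_M,\quad y_0=\tanh x_0,\quad s=ky_0^{\sigma/2}.$$
Take $\epsilon=n^{-1/24}$ and
$$g(x)=Q(\tanh x),\qquad Q(y)=y\,S\big(k^2(y^\sigma-y_0^\sigma)\big).$$
Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, we may take $\Gamma=Ce^{6k}$. Also
$$g'(0)=(\sinh s/s)^4\ge1.$$
If $\nu=2$, then g is odd and $F_\epsilon$ is symmetric. Thus $\mathrm EH_m^*=\mathrm EL_m^*$ in both versions.

The bias of $\hat L(t)$ is at most R in absolute value under both $F_0$ and $F_\epsilon$. By (8) and (13),
$$\Big|\int_0^1K\varphi_\epsilon'-\{L_n^\epsilon(t)-L_n^0(t)\}\Big|\le2R+Ct\|K\|n^{-1/12}.$$
Insert (10) and (11), divide by $\epsilon te^{-t^2/2}$, and use (12). Since $t\Gamma^2e^{t^2/2}\le Cn^{13/2000}$, the result is
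$$\Big|\int_0^1K(h)(\omega g)'(th)\,dh-c_nh_ng'(0)\Big|\le C(1+\sqrt nR)\,n^{-1/30}.\tag{15}$$

It remains to bound the integral in (15). For $y\ge y_0$, put $z=k^2(y^\sigma-y_0^\sigma)$, so that $z\ge\{\kappa(y-y_0)\}^\sigma$. By (14),
$$|Q'(y)|=|S(z)+\sigma(z+s^2)S'(z)|\le C(1+s^2)(1+z)^{-3/2}.$$
Also $Q(y_0)=y_0\le(1+s^2)/\kappa$. Hence $|g|\le C(1+s^2)/\kappa$ on $[x_0,\infty)$. As ω is bounded and $\omega'$ is square integrable,
$$\int_{x_0}^\infty\{(\omega g)'\}^2\le C(1+s^2)^2/\kappa .$$
This controls the integral over $(h_M,1]$ by the Cauchy–Schwarz inequality. Since K is constant on $(0,h_M]$, the integral over that interval has modulus at most $|K(h_M)|y_0/t\le\|K\|\sqrt{y_0/t}$. Altogether,
$$\Big|\int_0^1K(h)(\omega g)'(th)\,dh\Big|\le C\|K\|\frac{1+s^2}{\sqrt{\kappa t}}.$$

Combining this with (12) and (15), we obtain for large n
$$\sqrt n\,R\ge c\sqrt{\kappa t}\;\frac{(\sinh s/s)^4}{1+s^2}\ge c\,k^{(\nu+1)/4}e^{s}.$$
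Finally $x_0\le1$, so $y_0\ge x_0/2$ and $s\ge\frac12(k^{\nu+1}/M)^{1/\nu}$. This gives the lower bound. ∎

The proof used the fact that the same weights serve all t. One might hope to do much better at a single t, perhaps with a nonlinear rule. The gain turns out to be small. The obstacle is now that resample sizes are integers, so that few points $t/\sqrt m$ lie far from zero.

**Theorem 3:** *Assume $r\le r_0(a,A)$ and fix $t>0$. Then, as $n\to\infty$,*
$$\inf_\psi\ \sup_{F\in\mathcal F}\big\|\psi\big(H_1^*(t),H_3^*(t),\dots,H_n^*(t)\big)-L_n(t)\big\|_2\asymp\frac1{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{(\nu+1)/4},$$
*where the infimum is over all measurable functions ψ, and the constants may also depend on t.*

**Proof:** For the upper bound, take the sizes and weights of (4) with $k=\lceil3\log n/\log\log n\rceil$, $J=1$ and $M=512k^{\nu+1}$. Use the estimator
$$\frac12+c_nh_n\sum_{j=1}^kw_j\,\frac{H^*_{m_j}(t)-\frac12}{c_{m_j}h_{m_j}}.$$
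By Lemma 3 and the first part of Lemma 2, replacing $H^*_{m_j}$ by $H_{m_j}$ changes it by at most $CM^{1/4}/\sqrt n$ in root mean square.

After this replacement, Lemma 1(a) shows that the j-th fraction is the value at $h_{m_j}$ of $\Lambda_t$, or of its even part if $\nu=2$. This value differs from that of the Taylor polynomial of degree $k-1$ by at most $(C/\sqrt k)^k\le1/n$ for large n. The weights reproduce the constant term $\Lambda_t(0)$, and $|\Lambda_t(h_n)-\Lambda_t(0)|\le C/\sqrt n$. The upper bound follows.

For the lower bound we use Step 1 of the preceding proof with a new g. Let k be the largest odd integer below $\delta\log n/\log\log n$, with δ small. As before, $\sigma=4/\nu$ and $\kappa=k^{\nu/2}$.

Let $S_k$ be the Taylor polynomial of S of degree $14k$. The j-th Taylor coefficient of S is at most $e^{8k}(4k^2)^{-j}$ in modulus. Hence $|S-S_k|\le e^{-k}$ for $|z|\le2k^2$, and so $S_k$ satisfies (14) on $[0,k^2]$. Also $|S_k(z)|\le2e^{8k}\max(1,|z|/k^2)^{14k}$ for all z.

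With $y_m=\tanh(th_m)$, put $g(x)=Q(\tanh x)$, where now
$$Q(y)=y\,S_k\big(k^2(y/y_k)^\sigma\big)\,\Pi(y),\qquad\Pi(y)=\prod_{m\le k}\Big(1-\frac{y^2}{y_m^2}\Big).$$
Then $g'(0)=1$, and $g(th_m)=0$ for all $m\le k$. We may take $\Gamma=e^{Ck\log k}$, which is at most $n^{1/10}$ if δ is small enough.

On $[0,y_k]$ we have $0\le\Pi\le1$ and $|y\Pi'|\le2$. The latter holds because $-y\Pi'/2$ is the probability of exactly one success in independent trials with success probabilities $y^2/y_m^2$. So (14) gives $|Q'(y)|\le C\{1+(\kappa y/y_k)^\sigma\}^{-3/2}$ on this interval. Consequently
$$\int_0^{th_k}\{(f_0g)'\}^2\le Cy_k/\kappa\le Ck^{-(\nu+1)/2}.\tag{16}$$

Take $\epsilon=\alpha k^{(\nu+1)/4}/\sqrt n$, with $\alpha>0$ small. By (11), $L_n^\epsilon(t)-L_n^0(t)\ge c\epsilon$. We show that the arguments of ψ cannot distinguish $F_0$ from $F_\epsilon$.

The law of V is the same under both. Condition on $V=v$ with $|v-\frac12|\le n^{-1/2}$, a range of probability at least 3/4. Let $\vartheta_\epsilon=F_\epsilon^{-1}(v)$ and $f_\epsilon=F_\epsilon'$. From $\vartheta_\epsilon+\epsilon g(\vartheta_\epsilon)=\vartheta_0=O(n^{-1/2})$ we get, uniformly for $0\le x\le t$,
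$$f_\epsilon(\vartheta_\epsilon+x)-f_0(\vartheta_0+x)=\epsilon(f_0g)'(x)+O\big(\epsilon^2\Gamma^2+\epsilon\Gamma n^{-1/2}\big).\tag{17}$$
The remainder in (17) is $O(n^{-3/4})$.

The points $th_m$, $m\le n$, divide $(0,\infty)$ into cells. The values $L_m^*(t)$ are functions of the multinomial counts of the N excesses in these cells. The first term on the right of (17) integrates to zero over each cell in $(th_k,t]$. It also integrates to zero over $(0,t]$, so the probability of the last cell $(t,\infty)$ changes only by $O(n^{-3/4})$. Under $F_0$, that probability and the density of the excesses on $[0,t]$ are bounded below.

By the Cauchy–Schwarz inequality on the remaining cells and (16), the $\chi^2$ divergence between the two vectors of cell probabilities is at most
$$C\epsilon^2k^{-(\nu+1)/2}+Cn^{-3/2}=\{C\alpha^2+o(1)\}/n.$$
The Kullback–Leibler divergence between the two laws of the counts is therefore at most $C\alpha^2+o(1)$. If $\nu=2$, the counts below the median also enter. They are conditionally independent of those above, and obey the same bound because $F_\epsilon$ is then symmetric.

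For small α, Pinsker's inequality makes the conditional total variation distance at most 1/4. The unconditional distance is then at most 1/2. Hence under $F_0$ or under $F_\epsilon$, any ψ errs by at least $c\epsilon/2$ with probability at least 1/4. ∎

**Comments:**

1. The lower bounds use only densities that are positive on the whole line, and analytic and bounded by A in the strip $|\mathrm{Im}\,z|<r$. Theorems 2 and 3 therefore hold for this smaller class as well.

2. A direct density estimate has smaller order of risk on $\mathcal F$. Let $k=\lceil\log n\rceil$ and $z_j=(2j-1)\min(r_1,r/e)/(2k)$. Put
$$\hat f=\sum_{j=1}^kw_j^o\,\frac{Y_n(z_j)-Y_n(-z_j)}{4z_j},$$
truncated to $[a,A]$. The function $\{Y(z)-Y(-z)\}/(4z)$ is even, analytic and bounded by A on $|z|<r$. So with Y in place of $Y_n$, the sum is within $Ce^{-k}\sum_j|w_j^o|$ of $f(\theta)$. By (5) and (6), $\|Y_n(\pm z_j)-Y(\pm z_j)\|_2\le C\sqrt{z_j/n}$. Now (7) gives $\|\hat f-f(\theta)\|_2\le C\sqrt{k/n}$.

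   Let Φ be the standard normal distribution function. Lemma 1(b), used with $m=n$ and with $m\to\infty$, gives $|L_n(t)-\Phi(2tf(\theta))|\le C\sqrt{k/n}$. Thus $\Phi(2t\hat f)$ has risk $O(\sqrt{\log n/n})$. By Theorem 2, no non-random linear extrapolation, plain or symmetrized, matches it.

## 4 Summary

For densities positive and analytic near the median, extrapolation takes the m out of n bootstrap from an error of about $n^{-2/5}$ to within a power of $\log n$ of $n^{-1/2}$. Over the class $\mathcal F$, the best non-random linear scheme has error of exact order $(\log n)^{5/4}/\sqrt n$, or $(\log n)^{3/4}/\sqrt n$ after symmetrization.

The resamples needed are very small. Sizes of order $(\log n)^5$, or $(\log n)^3$ after symmetrization, are enough. Sizes of smaller order lose accuracy at the rate given in Theorem 2, and larger sizes, including $m=n$, improve the risk by at most a constant factor.
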